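\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Lh}{\widehat{\mathcal L}_S}
\newcommand{\Nh}{\widehat N}
\newcommand{\Cx}{\mathcal C}

\title{The Price of a Fourier Prior:\\ PAC-Bayesian Prediction and Minimax Rates for Learned Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{letarte} learn a shift-invariant kernel as a \emph{posterior} on Fourier frequencies, and ask for guarantees on the final predictor. We give such guarantees and determine the best possible rates. Our PAC-Bayesian bound holds for all posteriors at once, and leads to a one-step \emph{pseudo-posterior} with a closed form. Suppose that the target lies in the unit ball of an unknown kernel of effective dimension $O(\lambda^{-\gamma})$. If its spectrum is within bounded $\chi^2$-divergence of the prior, the known-kernel rate $n^{-1/(1+\gamma)}$ is attained up to a logarithm. With the Kullback-Leibler divergence and the Gaussian prior, the minimax rate is exactly $n^{-1/(1+2\gamma-\gamma^2)}$. With the same divergence and the prior of the Laplace kernel, it is $n^{-1/2}$. The upper bounds are dimension-free and need no further assumption on the inputs.
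\end{abstract}

\section{INTRODUCTION}

Kernel methods are well understood once the kernel is fixed. If the target has bounded norm, and the effective dimension at regularization level $\lambda$ is $O(\lambda^{-\gamma})$ for some $\gamma\in(0,1)$, then ridge regression on $n$ examples has excess risk of order $n^{-1/(1+\gamma)}$, and this is optimal \citep{caponnetto}. In practice, however, the right kernel is unknown.

Random Fourier features \citep{rahimi} describe a shift-invariant kernel by a distribution on frequencies, so one may try to learn that distribution. \citet{sinha} do so under a constraint of $\chi^2$ type. \citet{letarte} treat the spectrum of a reference kernel as a prior, and analyze both the Kullback-Leibler (KL) divergence and the power divergences. Their bounds concern the alignment of the kernel with the labels. They leave open a guarantee for the predictor, and a one-step procedure based on it.

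Some guarantees for predictors with learned kernels are known. Those of \citet{cortes} and \citet{sinha} are of order $n^{-1/2}$, whatever the effective dimension. Faster rates have been obtained for finite lists or parametric families of kernels \citep{arlot,bellec,meyer}, and for combinations of finitely many kernels under sparsity or decorrelation assumptions \citep{koltchinskii,suzuki12,kloft}. These results do not say how much is lost when all we know is that the spectrum is close to a prior.

We answer that question. For a divergence budget $\rho\ge1$ and $n\ge\rho^{2+1/\gamma}$, Theorem~\ref{thm:minimax} gives the following minimax risks.
\begin{center}
\begin{tabular}{llll}
\toprule
Reference kernel & Divergence & Minimax risk & Exponent at $\gamma=\frac12$\\
\midrule
Gaussian & $\chi^2$ & $n^{-1/(1+\gamma)}$, up to a logarithm & $2/3$\\
Gaussian & KL & $(\rho^\gamma/n)^{1/(1+2\gamma-\gamma^2)}$ & $4/7$\\
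Laplace & KL & $(\rho/n)^{1/2}$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The alignment bounds converge at rate $n^{-1/2}$ in all three cases, but for prediction the cases are separated by powers of $n$. The second row, which has the prior and the divergence used by the algorithms of \citeauthor{letarte}, is our main result. All three upper bounds come from one PAC-Bayesian inequality, in which a divergence is paid \emph{per effective dimension}.

Section~\ref{sec:rff} fixes the setting. Section~\ref{sec:dpp} turns a kernel into a distribution over finite sets of features. This yields the PAC-Bayesian bound and the one-step predictor of Section~\ref{sec:pb}, and then the minimax rates of Section~\ref{sec:minimax}. Three lemmas are proved in the supplementary material.

\section{RANDOM FOURIER FEATURES}\label{sec:rff}

\paragraph{Problem setting.}
We observe a sample $S=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$, where $n\ge2$ and $\mathcal D$ is a distribution on $\R^d\times[-1,1]$. Let $f^*(x)=\E[y\,|\,x]$ and $\Lh(f)=\frac1n\sum_i(y_i-f(x_i))^2$. We write $\|\cdot\|$ for the $L^2$ norm under the input distribution and $|\cdot|$ for Euclidean norms. The excess square risk of $f$ is $\|f-f^*\|^2$. Truncation to $[-1,1]$ is denoted $\clip$.

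\paragraph{Fourier features.}
Let $(\phi_\theta)_{\theta\in\Theta}$ be a uniformly bounded, jointly measurable family of features. A finite measure $q$ on $\Theta$ defines a kernel and a norm,
\[
k_q(x,x')=\int\phi_\theta(x)\phi_\theta(x')\,dq,\qquad
\|f\|_q^2=\min\Big\{\int a^2dq\ :\ f=\int a(\theta)\phi_\theta\,dq\Big\}.
\]
The \emph{Fourier family} is $\phi_{(\omega,b)}(x)=\sqrt2\cos(\omega\cdot x-b)$, with $b\in\{0,\frac\pi2\}$. We identify a distribution $q$ on frequencies with its product with the uniform law of $b$. Then $k_q(x,x')=\E_{\omega\sim q}\cos(\omega\cdot(x-x'))$, also written $k_q(x-x')$. The Gaussian kernel $e^{-|x-x'|^2/2}$ has prior $\mathcal N(0,I)$, and the Laplace kernel $e^{-|x-x'|}$ has the Cauchy prior. Other bandwidths reduce to these by rescaling the inputs.

\paragraph{Effective dimension.}
For a positive trace-class operator $T$, let $N(T,\lambda)=\tr T(T+\lambda)^{-1}$. This is monotone, concave and subadditive in $T$, and it is at most $\lambda^{-\gamma}\tr T^\gamma$ for $\gamma\in(0,1]$. Let $T_q$ be the integral operator of $k_q$ under the input distribution, and $N_q(\lambda)=N(T_q,\lambda)$. On the sample, define
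\[
u_\theta=n^{-1/2}\big(\phi_\theta(x_i)\big)_{i=1}^n,\qquad
K=\int u_\theta u_\theta^\top dq,\qquad \Nh=N(K,\lambda).
\]
Jensen's inequality, applied to the covariance operators on $L^2(q)$, gives $\E\Nh\le N_q(\lambda)$. With $\bar y=n^{-1/2}(y_i)_i$, the value of ridge regression is
\begin{equation}\label{eq:ridge}
\widehat R_S(q,\lambda)=\min_f\big\{\Lh(f)+\lambda\|f\|_q^2\big\}=\bar y^\top(I+K/\lambda)^{-1}\bar y .
\end{equation}

\section{THE KERNEL AS A DISTRIBUTION OVER FEATURE SETS}\label{sec:dpp}

\citet{sinha} and \citet{letarte} draw features independently from the posterior, and then fit a linear model. We keep this scheme and change the draw. Given $q$ and $\lambda$, sample a tuple $\Omega=(\theta_1,\dots,\theta_s)$ of random length $s=|\Omega|\ge0$ from the determinantal law
\[
Q_{q,\lambda}(d\Omega)=\frac{\det(U_\Omega^\top U_\Omega/\lambda)}{s!\,\det(I+K/\lambda)}\;q^{\otimes s}(d\Omega),
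\qquad U_\Omega=(u_{\theta_1},\dots,u_{\theta_s}).
\]
Let $g_\Omega$ be the least-squares fit on the features of $\Omega$, with coefficients of minimal norm. The predictor is $f_\Omega=\clip g_\Omega$.

The \emph{leverage} of a feature is $\ell(\theta)=u_\theta^\top(K+\lambda)^{-1}u_\theta$. It integrates to $\Nh$, so $\tilde q=\ell q/\Nh$ is a probability distribution. Given a prior $p$ on $\Theta$, our complexity measure is
\begin{equation}\label{eq:cx}
\Cx_p(q,\lambda)=\Nh\,\big(1+\KL(\tilde q\|p)\big),
\end{equation}
with value $0$ if $\Nh=0$. On tuples we use the prior $\Pi_p=\sum_{s\ge0}2^{-s-1}p^{\otimes s}$.

\begin{lem}\label{lem:dpp}
For every sample, $Q=Q_{q,\lambda}$ is a probability distribution, and
\[
\E_Q\Lh(g_\Omega)=\widehat R_S(q,\lambda),\qquad
\E_Q|\Omega|=\Nh,\qquad
\KL(Q\|\Pi_p)\le\Nh\,\KL(\tilde q\|p)+2\Nh+1 .
\]
\end{lem}

The two identities are known for finite matrices \citep[see][]{derezinski}. Leverage sampling of features was studied by \citet{bach}, and \citet{suzuki18} combined it with a Bayesian analysis of finite networks. The determinantal draw avoids the logarithmic oversampling that independent draws require.

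\section{PAC-BAYESIAN ANALYSIS OF THE PREDICTOR}\label{sec:pb}

\subsection{A Bound for All Posteriors}

We repeatedly use the change of measure inequality
\begin{equation}\label{eq:dv}
\E_QZ\le\KL(Q\|P)+\ln\E_Pe^Z .
\end{equation}
We also need a bound for a single linear model. The classical one has an extra factor $\ln n$ \citep[Theorem~11.3]{gyorfi}, which can be avoided by modifying the estimator \citep{mourtada}. The next lemma avoids it uniformly over the model.

\begin{lem}\label{lem:linear}
There is an absolute constant $c_0$ such that, for every $\mathcal D$ and every linear space $V$ of functions of dimension at most $s$, the variable
\[
W_V=n\sup_{g\in V}\Big\{\|\clip g-f^*\|^2-64\big(\Lh(g)-\Lh(f^*)\big)\Big\}
\]
satisfies $\E\exp(W_V/c_0)\le e^{s+1}$.
\end{lem}

\begin{thm}\label{thm:pb}
Fix a prior $p$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, all $q$ and all $\lambda>0$ satisfy
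\[
\E_{\Omega\sim Q_{q,\lambda}}\|f_\Omega-f^*\|^2\le64\big(\widehat R_S(q,\lambda)-\Lh(f^*)\big)+\frac{c_0}n\Big(3\,\Cx_p(q,\lambda)+2+\ln\frac1\varepsilon\Big).
\]
\end{thm}

\begin{proof}
Let $W_\Omega$ be the variable of Lemma~\ref{lem:linear} for the span of the features of $\Omega$, and let
$W=\ln\E_{\Omega\sim\Pi_p}\exp(W_\Omega/c_0-|\Omega|-1)$. Then $\E e^W\le1$. By \eqref{eq:dv}, every distribution $Q$ on tuples satisfies
\begin{equation}\label{eq:master}
\E_Q\|f_\Omega-f^*\|^2\le64\big(\E_Q\Lh(g_\Omega)-\Lh(f^*)\big)+\frac{c_0}n\big(\E_Q|\Omega|+1+\KL(Q\|\Pi_p)+W\big).
\end{equation}
Apply Lemma~\ref{lem:dpp}, and Markov's inequality to $e^W$.
\end{proof}

The posterior may depend on the labels in any way. In particular, it may come from kernel alignment. The only unobserved term on the right is $\Lh(f^*)$, which does not depend on $(q,\lambda)$.

\paragraph{One-step pseudo-posterior.}
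The right side of \eqref{eq:master} is minimized by
\begin{equation}\label{eq:gibbs}
Q^*(d\Omega)\propto\exp\Big(-|\Omega|-\frac{64\,n}{c_0}\Lh(g_\Omega)\Big)\,\Pi_p(d\Omega).
\end{equation}
We call $\hat f_p=\E_{\Omega\sim Q^*}f_\Omega$ the \emph{one-step predictor}. It mixes least-squares fits by exponential weights, in the manner of \citet{leung}, and has no parameter besides the prior. By Jensen's inequality and $\E W\le0$, it competes with every kernel.

\begin{cor}\label{cor:oracle}
For all $q$, $\lambda>0$ and $f$ that do not depend on the sample,
\[
\E\|\hat f_p-f^*\|^2\le64\big(\|f-f^*\|^2+\lambda\|f\|_q^2\big)+\frac{c_0}n\big(3\,\E\,\Cx_p(q,\lambda)+2\big).
\]
\end{cor}

\subsection{Bounds for $f$-Divergences}

From now on we use the Fourier family. For $\mu>1$, the power divergence is $D_\mu(q\|p)=\E_pr^\mu-1$, where $r=dq/dp$. The case $\mu=2$ is $\chi^2$. Since $t\ln t\ge-1$, we have
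\begin{equation}\label{eq:pos}
\E_q(\ln r)_+\le\KL(q\|p)+1 .
\end{equation}

\begin{lem}\label{lem:div}
For all distributions $p,q$ and all $\lambda\in(0,1]$,
\[
\Cx_p(q,\lambda)\le\frac{2\,\KL(q\|p)+4}{\lambda},\qquad
\Cx_p(q,\lambda)\le\frac\mu{\mu-1}\Big(\Nh\ln\frac{2e\,(1+D_\mu(q\|p))}\lambda+1\Big).
\]
\end{lem}

\begin{proof}
We have $\ell\le2/\lambda$, hence $d\tilde q/dp\le2r/(\lambda\Nh)$. Therefore
\[
\Cx_p(q,\lambda)\le\Nh\ln\frac{2e}{\lambda\Nh}+\frac2\lambda\E_q(\ln r)_+ .
\]
The first term is at most $2/\lambda$, and \eqref{eq:pos} gives the first claim. By Jensen's inequality,
\[
\KL(\tilde q\|p)\le\frac1{\mu-1}\ln\E_p\Big(\frac{d\tilde q}{dp}\Big)^{\mu}\le\frac\mu{\mu-1}\ln\frac{2(1+D_\mu(q\|p))}{\lambda\Nh}.
\]
The second claim follows from $\Nh\ln(1/\Nh)\le1$.
\end{proof}

A power divergence thus enters only through its logarithm, and the effective dimension is retained. In the KL bound, the effective dimension has disappeared. The next section shows that this loss is real for some priors and partly avoidable for the Gaussian one.

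\section{MINIMAX RATES OF KERNEL LEARNING}\label{sec:minimax}

Fix a prior $p$, a divergence $D$, a budget $\rho$ and an exponent $\gamma$. Let $\mathcal P_d$ be the set of distributions $\mathcal D$ on $\R^d\times[-1,1]$ for which some frequency distribution $q$ satisfies
\begin{equation}\label{eq:class}
D(q\|p)\le\rho,\qquad\|f^*\|_q\le1,\qquad N_q(\lambda)\le2\lambda^{-\gamma}\ \text{ for all }\lambda\in(0,1].
\end{equation}
The learner knows neither $q$ nor the input distribution. The dimension-free minimax risk is
\[
\mathfrak M_n(p,D)=\sup_{d\ge1}\ \inf_{\hat f}\ \sup_{\mathcal D\in\mathcal P_d}\E\|\hat f-f^*\|^2 .
\]
Below, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

\begin{thm}\label{thm:minimax}
Let $\gamma\in(0,1)$, $\rho\ge1$ and $n\ge\max(2,\rho^{2+1/\gamma})$.
\begin{enumerate}
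\item[(i)] For the Gaussian prior, $c\,n^{-1/(1+\gamma)}\le\mathfrak M_n(p,\chi^2)\le C(\ln n/n)^{1/(1+\gamma)}$.
\item[(ii)] For the Gaussian prior, $\mathfrak M_n(p,\KL)\asymp(\rho^\gamma/n)^{1/(1+2\gamma-\gamma^2)}$.
\item[(iii)] For the Cauchy prior, $\mathfrak M_n(p,\KL)\asymp\sqrt{\rho/n}$, and the lower bound holds with $d=1$.
\end{enumerate}
The upper bounds of (i) and (iii) are attained by $\hat f_p$, for any prior $p$. That of (ii) is attained by $\hat f_{\bar p}$, where
\[
\bar p=\sum_{j\ge1}\frac{1}{j(j+1)}\,\mathcal N(0,jI).
\]
These predictors do not use $\gamma$ or $\rho$. The lower bounds hold for labels in $\{-1,1\}$.
\end{thm}

The upper bounds of (i) and (iii) follow from Corollary~\ref{cor:oracle} and Lemma~\ref{lem:div}. Take $f=f^*$, and $\lambda=(\ln n/n)^{1/(1+\gamma)}$ or $\lambda=\sqrt{\rho/n}$, respectively.

Here is an informal account of the exponent in (ii). A posterior can hold $\lambda^{-\gamma}$ bumps of weight $\lambda$. The KL budget lets each bump move a squared distance $\rho\lambda^{\gamma-1}$. With a Gaussian prior, only $(\rho\lambda^{\gamma-1})^\gamma$ input directions are wide enough to reveal such a move. There are thus $\rho^\gamma\lambda^{-\kappa}$ parameters to estimate, where
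\[
\kappa=2\gamma-\gamma^2,
\]
and the rate solves $\lambda=\rho^\gamma\lambda^{-\kappa}/n$.

\subsection{Compressing the Frequencies}

In this subsection and the next, $p=\mathcal N(0,I)$ and $q$ satisfies \eqref{eq:class} with $D=\KL$. Define
\[
\Delta(u)^2=\E_x|e^{iu\cdot x}-1|^2,\qquad\text{so that}\qquad
\E_b\|\phi_{(\omega,b)}-\phi_{(\omega',b)}\|^2=\Delta(\omega-\omega')^2 .
\]
The function $\Delta$ is continuous, even, subadditive and at most $2$. Let $A_m=\{\omega:\ln r(\omega)>m\}$. By \eqref{eq:pos}, $q(A_m)\le2\rho/m$.

The next lemma replaces the frequencies of $A_m$ by frequencies that cost only $O(m)$ nats. Discarding them would give a distortion of order $\rho/m$, whereas the lemma achieves $\rho\,m^{-1/\gamma}$. Its proof adapts the link between Gaussian small balls and entropy \citep{kuelbs}, and the use of a random bandwidth \citep{vdv}, to the function $\Delta$, which is not a norm.

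\begin{lem}\label{lem:compress}
For every integer $m\ge4\rho$ there is a randomized map $\omega\mapsto\omega'$ such that:
\begin{enumerate}
\item[(a)] if $\omega\notin A_m$, then $\omega'=\omega$;
\item[(b)] if $\omega\in A_m$, then the law of $\omega'$ given $\omega$ is at most $e^{Cm}\bar p$;
\item[(c)] for $\omega\sim q$, we have $\E\,\Delta(\omega'-\omega)^2\le C\rho\,m^{-1/\gamma}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a small set of large prior mass.}
Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $T_q$, with real orthonormal eigenfunctions $e_j$. If $t_j>0$, then $j/2\le N_q(t_j)\le2t_j^{-\gamma}$. Hence $t_j\le\bar t_j:=(4/j)^{1/\gamma}$. The function $F_\omega(x)=e^{i\omega\cdot x}$ satisfies $\E_q|\langle F_\omega,e_j\rangle|^2=t_j$. Let $F^\perp_\omega$ be its component orthogonal to $e_1,\dots,e_m$. By Markov's inequality, the conditions
\[
\omega\notin A_m,\qquad
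\sum_{j\le m}\frac{|\langle F_\omega,e_j\rangle|^2}{\bar t_j}\le8m,\qquad
\|F_\omega^\perp\|^2\le8\sum_{j>m}\bar t_j
\]
hold together with $q$-probability at least $1-\frac12-\frac18-\frac18=\frac14$.

The second condition defines an ellipsoid in $\R^{2m}$. By comparing volumes, it is covered by at most
\[
\prod_{j\le m}9\,\bar t_j/\bar t_m=9^m(m^m/m!)^{1/\gamma}\le e^{Cm}
\]
balls of radius $\sqrt{8m\bar t_m}$. For one of these balls, the frequencies that meet the three conditions and fall in the ball have $q$-mass at least $e^{-Cm}$. On them, $r\le e^m$. Let $E$ be their closure. Since $\Delta(z-z')=\|F_z-F_{z'}\|$, we obtain
\begin{equation}\label{eq:E}
p(E)\ge e^{-Cm},\qquad \Delta(z-z')^2\le\tau\quad\text{for all }z,z'\in E,
\end{equation}
where $\tau=Cm^{1-1/\gamma}$ with $C\ge1$.

\emph{Step 2: reaching any frequency.}
For $\omega\in A_m$, write $\omega=z+v$, where $z$ is a nearest point of $E$ in Euclidean distance. Put
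\[
t=1+\lfloor|v|/\sqrt m\rfloor,\qquad B_\omega=\{\omega':\Delta(\omega'-\omega)\le2t\sqrt\tau\}.
\]
We draw $\omega'$ from $\bar p$ conditioned on $B_\omega$. For (b), we must show that $\bar p(B_\omega)\ge e^{-Cm}$. If $t\sqrt\tau\ge1$, then $B_\omega=\R^d$. So assume $t^2<1/\tau\le m^{1/\gamma}$.

Let $Z_1,Z_2,Z_3$ be independent with law $p$, and let $Y=Z_2-Z_3$. The set $G=\{\Delta\le\sqrt\tau\}$ is symmetric, and $\Pr(Y\in G)\ge p(E)^2$ by \eqref{eq:E}. Shifting the Gaussian density and using this symmetry gives
\[
\Pr(Y\in v/t+G)=e^{-|v|^2/(4t^2)}\,\E\Big[\mathbf 1_G(Y)\cosh\frac{v\cdot Y}{2t}\Big]\ge e^{-m/4}p(E)^2 .
\]
If $Z_1\in E$ and $Y=v/t+g$ with $g\in G$, then $Z_1+tY-\omega=(Z_1-z)+tg$. As $t$ is an integer, subadditivity gives $\Delta(Z_1+tY-\omega)\le(1+t)\sqrt\tau$. Thus $Z_1+tY\in B_\omega$ with probability at least $e^{-m/4}p(E)^3$. The law of $Z_1+tY$ is $\mathcal N(0,(1+2t^2)I)$, whose weight in $\bar p$ is at least $1/(12t^4)\ge e^{-Cm}$. This proves (b).

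\emph{Step 3: the distortion.}
For every closed $E$, the standard Gaussian measure satisfies $\E_p\exp(\dist(\omega,E)^2/4)\le1/p(E)$ \citep{maurey}. So the variable
$Z=\mathbf 1_{A_m}\big(\dist(\omega,E)^2/4+\ln p(E)\big)$ has $\E_pe^Z\le2$. By \eqref{eq:dv},
\[
\E_q\big[\mathbf 1_{A_m}|v|^2\big]\le4(\rho+\ln2)+Cm\,q(A_m)\le C\rho .
\]
Therefore $\E\,\Delta(\omega'-\omega)^2\le8\tau\,\E_q[\mathbf 1_{A_m}(1+|v|^2/m)]\le C\tau\rho/m$, which is (c).
\end{proof}

\subsection{Upper Bound for the Gaussian Prior}

One application of Lemma~\ref{lem:compress} at the budget we can afford is not accurate enough. We therefore chain over budgets, as in entropy bounds for convex hulls \citep{ball}.

\paragraph{Difference features.}
Consider the auxiliary family $\psi_{(\theta,\theta',\iota)}=\phi_\theta-\iota\phi_{\theta'}$, where $\iota\in\{0,1\}$. Give it the prior $p^+=\bar p\otimes\bar p\otimes\mathrm{Unif}\{0,1\}$. For any finite measure $q^+$ on such triples and any $f$,
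\begin{equation}\label{eq:pairs}
\E\|\hat f_{\bar p}-f^*\|^2\le64\big(\|f-f^*\|^2+\|f\|_{q^+}^2\big)+\frac{c_0}n\big(5\,\E\,\Cx_{p^+}(q^+,1)+2\big).
\end{equation}
To see this, draw $s$ triples from $Q_{q^+,1}$ and forget the marks $\iota$. This gives a tuple of $2s$ Fourier features, of law $Q$, whose span contains that of the triples. The same operation maps $\Pi_{p^+}$ to a measure of density $2^s$ with respect to $\Pi_{\bar p}$ on tuples of length $2s$. By data processing,
\[
\KL(Q\|\Pi_{\bar p})\le\KL(Q_{q^+,1}\|\Pi_{p^+})+\E s .
\]
Now compare $Q^*$ with $Q$ in \eqref{eq:master}, and apply Lemma~\ref{lem:dpp} to the auxiliary family.

\begin{proof}[Proof of the upper bound in (ii)]
Set
\[
\lambda=(\rho^\gamma/n)^{1/(1+\kappa)},\quad
m_0=\lceil4\rho^\gamma\lambda^{-\gamma(1-\gamma)}\rceil,\quad
m_l=2^lm_0,\quad
\lambda_l=2^{-\beta l}\lambda,
\]
where $\beta=\frac12(\frac1\gamma-1)$ and $0\le l\le J=\lceil\log_2(1/\lambda)\rceil$. The assumption on $n$ gives $\lambda\le\rho^{-1/\gamma}$, so $m_0\ge4\rho$. Also $J+1\le Cm_0$ and $\ln(1/\lambda_l)\le Cm_l$.

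Draw $\theta=(\omega,b)\sim q$. Apply Lemma~\ref{lem:compress} to $\omega$ with each budget $m_l$, independently, and keep $b$. This gives $\theta_0,\dots,\theta_J$ with
\begin{equation}\label{eq:dist}
\E\|\phi_{\theta_l}-\phi_\theta\|^2\le C\rho\,m_l^{-1/\gamma}\le C\lambda^{1-\gamma}2^{-l/\gamma}.
\end{equation}
Let $q_0$ be the law of $(\theta_0,\theta',0)$, where $\theta'\sim\bar p$ is independent. For $l\ge1$, let $q_l$ be the law of $(\theta_l,\theta_{l-1},1)$ restricted to the event $\omega\in A_{m_{l-1}}$. Outside that event, $\theta_l=\theta_{l-1}$. We apply \eqref{eq:pairs} with $q^+=\sum_lq_l/\lambda_l$.

\emph{Approximation.}
Write $f^*=\E[a(\theta)\phi_\theta]$ with $\E a^2\le1$, and take $f=\E[a(\theta)\phi_{\theta_J}]$. By Cauchy-Schwarz and \eqref{eq:dist}, $\|f-f^*\|^2\le C\lambda$. Moreover,
\[
f=\E[a\phi_{\theta_0}]+\sum_{l=1}^J\E\big[a(\phi_{\theta_l}-\phi_{\theta_{l-1}})\big].
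\]
The term of index $l$ has squared norm at most $\lambda_l$ for the measure $q_l/\lambda_l$. The kernel of $q^+$ is the sum of the kernels of these measures. Hence $\|f\|_{q^+}^2\le\sum_l\lambda_l\le C\lambda$.

\emph{Complexity.}
Outside $A_{m_l}$ we have $q\le e^{m_l}p\le2e^{m_l}\bar p$. Together with parts (a) and (b) of Lemma~\ref{lem:compress}, this gives $q_l\le e^{Cm_l}p^+$. The shared phase $b$ and the fixed mark $\iota$ each cost only a factor $2$.

Let $\ell$ be the leverage function of $(q^+,1)$. It satisfies $\ell\le8$. Let $n_l$ be the mass of the measure $\ell q_l/\lambda_l$. By convexity of the KL-divergence, and since $n_l\ln(1/n_l)\le1$,
\[
\Cx_{p^+}(q^+,1)\le\sum_{l=0}^Jn_l\Big(1+\ln\frac{8e^{Cm_l}}{\lambda_ln_l}\Big)\le\sum_{l=0}^J(Cm_ln_l+1).
\]
Leverages increase when the other components of $q^+$ are removed, so $\E n_l\le N_{q_l}(\lambda_l)$. For $l\ge1$, Equation~\eqref{eq:dist} yields
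\[
m_l\,\E n_l\le m_l\,\tr T_{q_l}/\lambda_l\le Cm_0\lambda^{-\gamma}2^{l(1-1/\gamma+\beta)}=Cm_0\lambda^{-\gamma}2^{-\beta l}.
\]
For $l=0$, we have $T_{q_0}\preceq2T_q+2T'$, where $T'$ is the second-moment operator of $\phi_{\theta_0}-\phi_\theta$. Thus $\E n_0\le2N_q(\lambda)+2\tr T'/\lambda\le C\lambda^{-\gamma}$. Summing over $l$,
\[
\E\,\Cx_{p^+}(q^+,1)\le Cm_0\lambda^{-\gamma}\le C\rho^\gamma\lambda^{-\kappa}=Cn\lambda .
\]
Since $n\lambda\ge1$, Equation~\eqref{eq:pairs} bounds the risk by $C\lambda$.
\end{proof}

\subsection{Lower Bounds}

We use Fano's inequality \citep[Chapter~2]{tsybakov} in the following form. Fix an input distribution. Suppose that $M$ regression functions with values in $[-1,1]$ have squared norms at most $a$ and pairwise squared distances at least $a'$. For labels in $\{-1,1\}$,
\begin{equation}\label{eq:fano}
na+\ln2\le\tfrac12\ln M\quad\Longrightarrow\quad\text{the minimax risk is at least }a'/8 .
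\end{equation}
Indeed, one example with regression function $f$ has KL-divergence at most $\|f\|^2$ from one with a uniform label. We also use the Varshamov-Gilbert bound: $\{-1,1\}^m$ contains a \emph{code} of at least $e^{m/8}$ words at pairwise Hamming distance at least $m/4$.

The hard posteriors add shifted copies of the prior to the prior itself.

\begin{lem}\label{lem:shift}
Let $p$ be symmetric, and let the input distribution satisfy $\tr T_p^\gamma\le4/3$. Let $p_j$ be the translate of $p$ by $\omega_j$ for $j=1,\dots,s$, and let $w>0$ satisfy $sw^\gamma\le1/4$. Put
\[
q=(1-sw)p+w\sum_jp_j,\qquad f(x)=\sqrt{w/s}\;k_p(x)\sum_j\sin(\omega_j\cdot x).
\]
Then $|f|\le1$, $\|f\|_q\le1$, $N_q(\lambda)\le2\lambda^{-\gamma}$ and $\KL(q\|p)\le w\sum_j\KL(p_j\|p)$.
\end{lem}

\begin{proof}
We have $|f|\le\sqrt{sw}\le1$. By symmetry, $k_p(x)\sin(\omega_j\cdot x)=\E_{\omega\sim p_j}\sin(\omega\cdot x)$, and this function has $p_j$-norm at most $1$. Hence $\|f\|_q^2\le s\cdot(w/s)/w=1$.

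Next, $k_{p_j}(\delta)=k_p(\delta)\cos(\omega_j\cdot\delta)$. So $T_{p_j}$ is a sum of two operators $HT_pH$, where $H$ is multiplication by a cosine or a sine. The eigenvalues of each are dominated by those of $T_p$. Subadditivity gives
\[
N_q(\lambda)\le(1+2sw^\gamma)\lambda^{-\gamma}\tr T_p^\gamma\le2\lambda^{-\gamma}.
\]
The last claim follows from convexity.
\end{proof}

\paragraph{Inputs for the Gaussian prior.}
Take $d=m$ and $x=\sigma z$, where $z$ is uniform on $\{-1,1\}^m$ and $\sigma^2=(4m)^{-1/\gamma}$. Then $T_p$ is the $m$-th tensor power of an operator with eigenvalues $(1\pm e^{-2\sigma^2})/2$. Therefore
\[
\tr T_p^\gamma\le(1+\sigma^{2\gamma})^m\le e^{1/4}\le4/3 .
\]
On these inputs $|x|^2=m\sigma^2\le1/4$, so $k_p(x)$ is a constant in $[e^{-1/8},1]$. Let $\mathcal V=\{\pm m^{-1/2}\}^m$.

\begin{proof}[Proof of the lower bound in (i)]
Take $q=p$. For $v\in\mathcal V$, the function
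\[
f_v(x)=k_p(x)\,v\cdot x=\E_p[(v\cdot\omega)\sin(\omega\cdot x)]
\]
has $\|f_v\|_p\le1$, $|f_v|\le1$ and $\|f_v\|^2\le\sigma^2$. When $\sqrt m\,v$ ranges over a code, the squared distances are at least $\sigma^2/2$. Apply \eqref{eq:fano} with $m=\lceil Cn^{\gamma/(1+\gamma)}\rceil$ and $C$ large.
\end{proof}

For (ii), we need sums of $s$ sinusoids to carry order $sm$ bits, even when $s$ is much larger than $m$. For $V=(v_1,\dots,v_s)\in\mathcal V^s$, let $F_V(z)=\sum_j\sin(v_j\cdot z)$.

\begin{lem}\label{lem:pack}
For each $a>0$ there are $c_a,m_a>0$ with the following property. If $m\ge m_a$ and $1\le s\le(8m)^a$, then there is a family of at least $e^{sm/20}/4$ tuples such that $\|F_V\|^2\le2s$ and $\|F_V-F_{V'}\|^2\ge c_as$ for all distinct members $V,V'$.
\end{lem}

\begin{proof}[Proof of the lower bound in (ii)]
For a small constant $c_1$ depending on $\gamma$, put
\[
w=c_1(\rho^\gamma/n)^{1/(1+\kappa)},\qquad s=\lfloor w^{-\gamma}/4\rfloor,\qquad m=\lfloor(\rho w^{\gamma-1})^\gamma/4\rfloor .
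\]
Since $w\le c_1$, both $s$ and $m$ can be made as large as needed. We have $s\le(8m)^{1/(1-\gamma)}$ and $sm\ge\rho^\gamma w^{-\kappa}/64$.

For each tuple $V$ of Lemma~\ref{lem:pack}, apply Lemma~\ref{lem:shift} with $\omega_j=v_j/\sigma$. Then
\[
\KL(q\|p)\le\frac{sw}{2\sigma^2}=\frac{sw}{2}(4m)^{1/\gamma}\le\rho,
\]
so \eqref{eq:class} holds. The resulting functions have squared norms at most $2w$ and squared distances at least $cw$. Finally,
$nw=c_1^{1+\kappa}\rho^\gamma w^{-\kappa}\le64c_1sm$. For small $c_1$, Equation~\eqref{eq:fano} gives a risk of at least $cw$.
\end{proof}

\begin{proof}[Proof of the lower bound in (iii)]
Let $d=1$, $m=\lceil C_1\sqrt{\rho n}\rceil$ and $w=\rho/(10m)$, where $C_1$ is large and depends on $\gamma$. Then $w^\gamma\le1/4$. Let $x$ be uniform on the points $z_j=4^{-m-j}$, $j=1,\dots,m$. The operator $T_p$ has trace $1$, rank at most $m$, and top eigenvalue at least $1-4^{-m}$. Hence $\tr T_p^\gamma\le1+m4^{-\gamma m}\le4/3$.

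For a codeword $\epsilon$, let $\omega_\epsilon=\frac\pi2\sum_{l=1}^m\epsilon_l4^{m+l}$. Modulo $2\pi$, the phase $\omega_\epsilon z_j$ is within $\pi/6$ of $\epsilon_j\pi/2$. Thus $\epsilon_j\sin(\omega_\epsilon z_j)\ge\sqrt3/2$. The Cauchy density shifted by $\omega_\epsilon$ is at most $2+2\omega_\epsilon^2$ times the original one. Its KL-divergence from $p$ is therefore at most $\ln(2+2\omega_\epsilon^2)\le10m$.

Lemma~\ref{lem:shift} with $s=1$ now gives at least $e^{m/8}$ functions satisfying \eqref{eq:class}. Their squared norms are at most $w$, and their squared distances are at least $w/3$. As $nw\le m/(10C_1^2)$, Equation~\eqref{eq:fano} gives a risk of at least $w/24\ge c\sqrt{\rho/n}$.
\end{proof}

\section{CONCLUSION \& PERSPECTIVES}

Treating the Fourier transform as a prior does lead to guarantees for the final predictor, and the resulting one-step procedure adapts to the unknown kernel. The price of this adaptation is at most logarithmic in a $\chi^2$ ball. It is polynomial in a KL ball, with an exponent that depends on the prior.

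Our results are statistical. We do not give an efficient sampler for \eqref{eq:gibbs}, and the constants are not tuned for numerical use. A logarithmic gap remains in Theorem~\ref{thm:minimax}(i). The lower bound in (ii) uses a dimension that grows with $n$, so better rates may hold in fixed dimension. It would also be interesting to find the exponents for priors whose tails lie between the Gaussian and Cauchy cases.

\appendix
\section{Supplementary Material}

\subsection{Determinantal Sampling}

\begin{proof}[Proof of Lemma~\ref{lem:dpp}]
All the quantities depend on $(q,\lambda)$ only through $q/\lambda$, so we take $\lambda=1$. Let $M=I+K$.

\emph{Normalization.}
By the Cauchy-Binet formula, $\det(U_\Omega^\top U_\Omega)$ is the sum of the squared $s\times s$ minors of $U_\Omega$. The squared minor with row set $A$ integrates to $s!\det K_{AA}$. Hence
\begin{equation}\label{eq:cb}
\sum_{s\ge0}\frac1{s!}\int\det(U_\Omega^\top U_\Omega)\,dq^{\otimes s}=\sum_A\det K_{AA}=\det M .
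\end{equation}

\emph{The two identities.}
Add to $q$ a unit atom with feature vector $v\in\R^n$, and apply \eqref{eq:cb} again. Tuples that use the atom twice contribute zero. Using it once multiplies the Gram determinant by $\dist(v,\operatorname{span}U_\Omega)^2$. Since $\det(M+vv^\top)=(1+v^\top M^{-1}v)\det M$, we get
\begin{equation}\label{eq:proj}
\E_Q\dist(v,\operatorname{span}U_\Omega)^2=v^\top M^{-1}v .
\end{equation}
With $v=\bar y$ and \eqref{eq:ridge}, this is the first identity. The same factorization of the Gram determinant gives, for $g\ge0$,
\begin{equation}\label{eq:intensity}
\E_Q\sum_jg(\theta_j)=\int g(\theta)\,\E_Q\dist(u_\theta,\operatorname{span}U_\Omega)^2\,dq=\int g\,\ell\,dq .
\end{equation}
The choice $g=1$ gives the second identity.

\emph{The divergence.}
Since $M\succeq I$, interlacing shows that the compression of $M^{-1}$ to any subspace has determinant at least $1/\det M$. With Hadamard's inequality,
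\[
\frac{\det(U_\Omega^\top U_\Omega)}{\det M}\le\det(U_\Omega^\top M^{-1}U_\Omega)\le\prod_j\ell(\theta_j).
\]
On tuples of length $s$, this says that $Q\le(\Nh^s/s!)\,\tilde q^{\otimes s}\le e^{\Nh}\tilde q^{\otimes s}$. We may assume $\KL(\tilde q\|p)<\infty$. Then
\[
\ln\frac{dQ}{d\Pi_p}\le\Nh+(s+1)\ln2+\sum_j\ln\frac{d\tilde q}{dp}(\theta_j).
\]
Take expectations and use \eqref{eq:intensity}.
\end{proof}

\subsection{A Bound for One Linear Model}

The proof combines the forward and backward martingales of \citet{adenali} with Gaussian smoothing, as used by \citet{oliveira}.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $V'=V+\R f^*$ and $r=s+1\ge\dim V'$. Call a variable $Z$ \emph{small} if $\E e^{Z/c}\le e^r$ for some absolute constant $c$. By H\"older's inequality, fixed positive combinations of small variables are small. For $Z\in[0,1]$, convexity gives
\begin{equation}\label{eq:tails}
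\E\exp(\tfrac12\E Z-Z)\le1,\qquad\E\exp(Z-2\E Z)\le1 .
\end{equation}

\emph{Step 1: leverage of a new point.}
Let $n_1=\lfloor n/2\rfloor$ and, with the convention $0/0=0$,
\[
h_i(x)=\sup_{g\in V'}\frac{g(x)^2}{g(x)^2+\sum_{j\le i}g(x_j)^2}\in[0,1].
\]
This is nonincreasing in $i$. The variable $H_i=h_{i-1}(x_i)$ is the last diagonal entry of the projector onto $\{(g(x_j))_{j\le i}:g\in V'\}$. That projector has trace at most $r$.

Condition on the unordered collection $\{x_1,\dots,x_i\}$ and on all later points. This fixes every $H_j$ with $j>i$, and by exchangeability $H_i$ has conditional mean at most $r/i$. Apply the second inequality of \eqref{eq:tails} successively over $\mathcal I=\{i:n_1/2<i\le n_1\}$, starting from the smallest index. Since $\sum_{i\in\mathcal I}1/i\le1$, we get $\E\exp(\sum_{i\in\mathcal I}H_i)\le e^{2r}$.

Conditioning on the past instead, the first inequality of \eqref{eq:tails} shows that $\sum_{i\in\mathcal I}(\frac12\E_xh_{i-1}(x)-H_i)$ is small. Put $h=h_{n_1}$. Adding these two small variables and using monotonicity, we find that $n\E_xh(x)$ is small. By \eqref{eq:tails} once more, so is $\sum_{i>n_1}h(x_i)$.

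\emph{Step 2: comparing norms.}
Condition on the first $n_1$ points. Let $B=\{h\le\frac12\}$ and $w_g=(g(x_i))_{i\le n_1}$. For $x\in B$ and $g\in V'$, we have $g(x)^2\le2h(x)|w_g|^2$. So there is a map $v$ with
\[
g(x)\mathbf 1_B(x)=w_g\cdot v(x)\quad\text{for all }g\in V',\qquad |v(x)|^2\le2h(x).
\]
Let $\zeta(t)=\min(t^2,1)$ and
\[
Z(w)=\sum_{i>n_1}\Big(\tfrac12\E_x\zeta(w\cdot v(x))-\zeta(w\cdot v(x_i))\Big),\qquad
W_1=\ln\E_{w\sim\mathcal N(0,I)}e^{Z(w)}.
\]
By \eqref{eq:tails}, $\E e^{W_1}\le1$. For $w\sim\mathcal N(w_g,I)$, we have $|w\cdot v|\ge|w_g\cdot v|$ with probability at least $1/2$. Hence
\[
\tfrac12\zeta(g(x))\mathbf 1_B(x)\le\E_w\zeta(w\cdot v(x))\le g(x)^2+2h(x).
\]
Apply \eqref{eq:dv} to these two Gaussians, whose divergence is $|w_g|^2/2$. For all $g\in V'$,
\[
\frac{n-n_1}4\,\E_x[\zeta(g)\mathbf 1_B]\le\sum_{i\le n}g(x_i)^2+2\sum_{i>n_1}h(x_i)+W_1 .
\]
Also $\Pr_x(x\notin B)\le2\E_xh$. So there is a small variable $W_2$ such that
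\begin{equation}\label{eq:iso}
n\,\E_x\zeta(g)\le8\sum_{i\le n}g(x_i)^2+W_2\qquad\text{for all }g\in V'.
\end{equation}

\emph{Step 3: the noise.}
Let $\xi_i=y_i-f^*(x_i)$, and let $P$ be the projector onto $\{(g(x_i))_{i\le n}:g\in V'\}$. Given the inputs, Hoeffding's lemma gives $\E e^{t\cdot\xi}\le e^{|t|^2/2}$. With an independent standard Gaussian vector $G$,
\[
\E e^{|P\xi|^2/4}=\E e^{PG\cdot\xi/\sqrt2}\le\E e^{|PG|^2/4}\le2^{r/2}.
\]
Thus $|P\xi|^2$ is small. For $g\in V$, put $\delta=g-f^*\in V'$. Then
\[
n\big(\Lh(g)-\Lh(f^*)\big)=\sum_i\delta(x_i)^2-2\sum_i\xi_i\delta(x_i)\ge\frac12\sum_i\delta(x_i)^2-2|P\xi|^2 .
\]
Finally, $(\clip g-f^*)^2\le4\zeta(\delta)$. With \eqref{eq:iso}, this gives $W_V\le128|P\xi|^2+4W_2$, which is small.
\end{proof}

\subsection{Packing Sums of Sinusoids}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Let $h_0=\lceil4a\rceil$ and $h=2h_0+3$. Throughout, $m$ is large in terms of $a$. In particular, $sm^{-h_0/3}\le1/4$.

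\emph{Step 1: choosing the tuples.}
Call $V$ \emph{admissible} if $\|F_V\|^2\le2s$ and $|v_j\cdot v_l|\le m^{-1/3}$ for all $j\ne l$. Let $V$ be uniform on $\mathcal V^s$. By sign symmetry, $\E\|F_V\|^2\le s$. By the inequalities of Markov and Hoeffding, $V$ is admissible with probability at least $\frac12-s^2e^{-m^{1/3}/2}\ge\frac14$.

Say that $V$ is \emph{close} to $V'$ if at least $s/2$ indices $j$ satisfy $\max_l|v_j\cdot v'_l|>1/2$. For fixed $V'$, this has probability at most $2^s(2se^{-m/8})^{s/2}\le e^{-sm/20}$. A greedy choice thus gives at least $e^{sm/20}/4$ admissible tuples, none of them close to an earlier one.

\emph{Step 2: from sinusoids to tensors.}
Let $\widehat F(A)=\E_z[F(z)\prod_{i\in A}z_i]$. Expand $e^{iv\cdot z}=\prod_j(\cos v_j+iz_j\sin v_j)$. For $v\in\mathcal V$ and odd $|A|$, the coefficient of $\sin(v\cdot z)$ at $A$ is $\beta_{|A|}\prod_{j\in A}\operatorname{sign}v_j$, where
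\[
|\beta_l|=\sin^l(m^{-1/2})\cos^{m-l}(m^{-1/2})\ge\tfrac12(4m)^{-l/2}.
\]
For $\mathbf i\in\{1,\dots,m\}^h$, let $A(\mathbf i)$ be the set of indices that occur an odd number of times. Its size is odd, because $h$ is odd. Define a linear map by
\[
(RF)_{\mathbf i}=m^{-h/2}\,\widehat F(A(\mathbf i))/\beta_{|A(\mathbf i)|}.
\]
It sends $\sin(v\cdot z)$ to $v^{\otimes h}$. The fraction of $\mathbf i$ with $A(\mathbf i)=A$ is at most $(h/m)^{|A|}$, and is zero if $|A|>h$. Parseval's identity gives $|RF|^2\le4(4h)^h\|F\|^2$.

\emph{Step 3: separation.}
Let $V$ be admissible and $h'\ge h_0$. In each row of the Gram matrix of the $v_j^{\otimes h'}$, the off-diagonal entries have absolute sum at most $1/4$. Hence, for every tensor $X$,
\begin{equation}\label{eq:bessel}
\sum_j\langle X,v_j^{\otimes h'}\rangle^2\le\tfrac54|X|^2 .
\end{equation}
Let $V'$ precede $V$ in the family, and put $X=R(F_V-F_{V'})$. At least $s/2$ indices $j$ satisfy $\max_l|v_j\cdot v'_l|\le1/2$. For each of them, \eqref{eq:bessel} applied to $V'$ with $h'=h_0$ gives
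\[
\sum_l|v_j\cdot v'_l|^h\le\tfrac18\sum_l(v_j\cdot v'_l)^{2h_0}\le\tfrac5{32}.
\]
It follows that $\langle X,v_j^{\otimes h}\rangle\ge1-\frac14-\frac5{32}\ge\frac12$. By \eqref{eq:bessel} with $h'=h$, we get $|X|^2\ge s/10$. Step~2 concludes the proof, with $c_a=(4h)^{-h}/40$.
\end{proof}

\end{document}
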